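# How Cold Must Convex Belief Propagation Be to Solve the Linear Program?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-product belief propagation (BP) with a convex free energy is known to solve the linear programming (LP) relaxation of the MAP problem as the temperature $T$ tends to zero. Existing bounds on the temperature needed for accurate beliefs depend on a gap between vertices of the LP, which is not known in advance.

In this paper we determine the worst-case temperature for pairwise models with integer energies, $n$ nodes, $k$ labels and degree at most $d<n$. We allow any convex free energy whose counting numbers are polynomially bounded and at least one on the edges. If $k=2$ or $d\le2$, a polynomial $1/T$ suffices. If $s=\min(d,k)\ge3$, the required $1/T$ is $s^{\Theta(nk)}$, and as $s\to\infty$ it is
$$s^{(1/2+o(1))\,nk}.$$
The lower bounds use only the energies 0 and 1, and the LP in them has a unique optimum, which is integral. For large $s$ the beliefs prefer a wrong label at every node over an exponentially wide range of temperatures.

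## 1 Introduction

A common way to look for the most probable assignment (MAP) in a graphical model is to solve its LP relaxation by message passing. Weiss, Yanover and Meltzer [13] showed that this can be done with any *convex BP* algorithm, a family that includes tree reweighted BP [11]. Max-product convex BP can stop at a fixed-point that does not solve the LP. The sum-product beliefs, in contrast, approach the LP solution as the temperature is lowered. The authors warn that low temperatures can be numerically troublesome, but they do not say how low one must go.

For the *value* of the LP the answer is simple, since the error is at most $T$ times the range of the entropy (see e.g. [8]). To extract the MAP, however, we need the *beliefs*. Cominetti and San Martín [2] proved that entropy-penalized solutions of an LP eventually converge exponentially fast in $1/T$. Weed [12] made this quantitative in terms of the gap in cost between optimal and suboptimal vertices. Lee, Pacchiano and Jordan [5] applied this analysis to MAP inference. For a particular entropy, and a tight LP with a unique solution, they showed that rounding succeeds once $T$ is small compared with the gap.

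There is reason to expect small gaps. Průša and Werner [9] showed that three-label models can encode arbitrary linear programs, and their gadgets produce numbers exponentially small in the number of nodes. This leaves two questions. First, how does the worst case depend on the numbers of nodes, labels and neighbors? In the protein design models of [13], each node has hundreds of labels. Second, there is a large family of convex free energies to choose from. Can a good choice avoid the problem?

In this paper we answer both questions. We find the logarithm of the worst-case temperature up to a constant factor when $d,k\ge3$, and we find its leading constant as $\min(d,k)$ grows. The choice of convex free energy does not help, even if it is made after seeing the model and the temperature. Our first construction uses repeated doubling, as in [9]. The sharp bound needs cancellation, which we obtain by embedding the ill-conditioned matrices of Alon and Vũ [1] so that they occupy nearly all the labels of every node.

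### 1.1 The LP relaxation and approximate free energies

We consider a simple graph with $n$ nodes and degree at most $d<n$. Each variable takes one of $k\ge2$ labels, and the energy is
$$E(x)=\sum_iE_i(x_i)+\sum_{ij}E_{ij}(x_i,x_j).$$
The *local polytope* $\mathcal P$ consists of distributions $b_i$ on the nodes and $b_{ij}$ on the edges such that $b_{ij}$ has marginals $b_i,b_j$. The LP minimizes the average energy
$$U(b)=\sum_i\langle b_i,E_i\rangle+\sum_{ij}\langle b_{ij},E_{ij}\rangle$$
over $\mathcal P$. Given counting numbers $c_{ij},c_i$, the approximate free energy is
$$F(b)=U(b)-T\tilde H(b),\qquad \tilde H=\sum_{ij}c_{ij}H_{ij}+\sum_ic_iH_i,$$
where $H_{ij}$ and $H_i$ are the Shannon entropies of $b_{ij}$ and $b_i$.

When $F$ is convex on $\mathcal P$, fixed-points of the corresponding sum-product algorithm minimize it [13]. By *convex BP beliefs* we mean any minimizer of such an $F$, including one on the boundary of $\mathcal P$. Our results therefore do not depend on the update rule, the schedule or the damping.

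### 1.2 Sufficiently small temperatures

A temperature is meaningful only after fixing units. We take all local energies to be integers. We assume positive edge counting numbers, scaled so that
$$c_{ij}\ge1\quad\text{for every edge.}\tag{1}$$
The convex approximations compared in [13] all have $c_{ij}=1$. Write $W=\sum_{ij}c_{ij}+\sum_i|c_i|$. Two values of $\tilde H$ differ by at most $2W\ln k$, so every minimizer $b$ of $F$ satisfies
$$U(b)-\min_{\mathcal P}U\le2TW\ln k.\tag{2}$$

**Definition:** Beliefs $b$ are *accurate* if some LP optimum $q$ has $|b_i(a)-q_i(a)|\le1/10$ for every node $i$ and label $a$.

Exact inference needs little cooling. If the MAP is unique, the Gibbs distribution gives all other assignments a total probability of at most $k^ne^{-1/T}$. This is below $1/10$ when $1/T=n\ln k+3$. For convex BP we ask:

- What temperature always gives accurate beliefs?
- Can a good choice of free energy avoid exponential cooling?
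- How low can the temperature be forced?

## 2 Convex free energies

We first write a convex free energy in terms of conditional entropies. Heskes [3] showed that a decomposition of this kind is sufficient for convexity, and Loh and Wibisono [6] showed necessity for reweighted Bethe approximations. We include the short argument for our setting.

**Observation:** If $F$ is convex, there are non-negative numbers $\gamma_i,\gamma_{j|i}$ with $\gamma_{j|i}+\gamma_{i|j}=c_{ij}$ such that
$$\tilde H=\sum_i\gamma_iH_i+\sum_i\sum_{j\sim i}\gamma_{j|i}(H_{ij}-H_i).\tag{3}$$

**Proof:** Let all nodes in a set $S$ equal one random bit, and hold the other nodes constant. Then $\tilde H$ is the entropy of the bit multiplied by
$$\sum_{i\in S}c_i+\sum_{ij\text{ meets }S}c_{ij}.$$
Since $\tilde H$ is concave, this number is non-negative for every $S$. By the max-flow min-cut theorem, each edge can therefore divide $c_{ij}$ between its endpoints so that every node $i$ receives at least $-c_i$. Let $\gamma_{j|i}$ be the share that $i$ receives from $ij$, and put $\gamma_i=c_i+\sum_{j\sim i}\gamma_{j|i}$. □

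To defeat all convex free energies together, we need a direction away from the MAP that costs almost no energy and increases every term of (3).

**Definition:** Let $\delta\in\mathcal P$ be the indicator of an assignment $x^*$. A point $q\in\mathcal P$ is *$\kappa$-diffuse around $x^*$* if, for every node or edge $\alpha$,
$$q_\alpha-\delta_\alpha=r_\alpha(\pi_\alpha-\delta_\alpha),\qquad r_\alpha\ge0,$$
where $\pi_\alpha$ is a distribution with the following property. For a node, its entropy is at least $\kappa$. For an edge, both of its conditional entropies are at least $\kappa$.

**Escape lemma:** Suppose $E(x^*)=0$ and $q$ is $\kappa$-diffuse around $x^*$. Let $b$ be convex BP beliefs at temperature $T$, and let $\lambda<\kappa$. If
$$b_i(x_i^*)\ge e^{-\lambda}\quad\text{and}\quad b_{ij}(x_j^*\mid x_i^*)\ge e^{-\lambda}$$
for all nodes and both directions of all edges, then every edge satisfies
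$$T(\kappa-\lambda)\,r_{ij}\le U(q).$$

**Proof:** The beliefs $b$ are positive on the support of $\delta$, so $b^\eta=b+\eta(q-\delta)$ lies in $\mathcal P$ for small $\eta>0$. Its energy is $U(b)+\eta U(q)$.

Extend conditional entropy to non-negative tables by
$$G(m)=-\sum_{a,a'}m(a,a')\ln\frac{m(a,a')}{\sum_{a''}m(a,a'')}.$$
This function is concave and homogeneous of degree one, so it is superadditive. Hence
$$\begin{aligned}
G(b^\eta_{ij})&\ge G(b_{ij}-\eta r_{ij}\delta_{ij})+\eta r_{ij}G(\pi_{ij})\\
&\ge G(b_{ij})+\eta r_{ij}\big(\ln b_{ij}(x_j^*\mid x_i^*)+\kappa\big)+o(\eta)\\
&\ge G(b_{ij})+\eta r_{ij}(\kappa-\lambda)+o(\eta).
\end{aligned}$$
The same calculation applies to a node, viewed as a table with one row. Thus no term of (3) decreases to first order. The two terms of any one edge have total weight at least one, by (1). It follows that
$$F(b^\eta)-F(b)\le\eta\big(U(q)-T(\kappa-\lambda)r_{ij}\big)+o(\eta).$$
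The left side is non-negative because $b$ is a minimizer. □

## 3 What temperature is always sufficient?

Let $s=\min(d,k)$ and define
$$\Delta=\begin{cases}1&k=2,\\ 2k&k\ge3,\ d\le2,\\ (2s)^{nk/2}&s\ge3.\end{cases}$$

**Theorem 1: A sufficient temperature:** For any pairwise model with integer energies, and any convex BP beliefs $b$ at temperature $T$, there is an LP optimum $q$ with
$$|b_i(a)-q_i(a)|\le2T\Delta W\ln k\qquad\text{for all }i,a.$$

The proof follows the standard route to error bounds for linear programs. To get the right exponent, we eliminate the edge variables before estimating determinants.

Let $\mathcal L$ be the linear space defined by the homogeneous versions of the equations of $\mathcal P$. A *circuit* is a nonzero vector in $\mathcal L$ whose support is minimal under inclusion. Any vector in $\mathcal L$ supported inside the support of a circuit is a multiple of that circuit.

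**Lemma:** Every circuit has a positive multiple that is an integer vector whose node entries have absolute value at most $\Delta$.

**Proof:** Let $v$ be a circuit. For each edge $ij$, view the support of $v_{ij}$ as a bipartite graph between the labels of $i$ and those of $j$. If one of these graphs has a cycle, then alternating $\pm1$ around the cycle gives a vector in $\mathcal L$. The circuit is a multiple of this vector, and we are done.

Otherwise all these graphs are forests. Node values $y_i,y_j$ are the marginals of a signed table supported on a forest exactly when
$$y_i(A)=y_j(B)\quad\text{for every component }(A,B)\text{ of the forest.}\tag{4}$$
Here $y_i(A)=\sum_{a\in A}y_i(a)$, and isolated labels count as components. Removing leaves one at a time shows that the table is unique, and integral if $y$ is.

Take the equations (4) for all edges, the equations $\sum_ay_i(a)=0$, and the equations $y_i(a)=0$ wherever $v_i(a)=0$. The solutions of this system correspond one-to-one to the multiples of $v$. By Cramer's rule, there is a nonzero solution whose entries are, up to sign, minors of order $nk-1$ of the system. The coefficients are $0,\pm1$. Each column has at most $d+2$ nonzero entries, and each row has at most $2k$. Hadamard's inequality bounds the minors by $\min(d+2,2k)^{nk/2}$, which proves the case $s\ge3$.

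If $k=2$, then $y_i(1)=-y_i(0)$. Each remaining nontrivial equation reads $y_i(0)=0$ or $y_i(0)=\pm y_j(0)$. Replacing the entries of a solution by their signs gives another solution, so $\Delta=1$ suffices.

If $d\le2$, the circuit lies on one path or cycle, which we orient. The marginalization equations say that $v$ is a circulation in a layered network with one arc for each node entry and each edge entry. (For a path, merge the free ends of the first and last layers into one vertex.) The only further condition is $f(v)=0$, where $f(v)=\sum_av_i(a)$ for one fixed node $i$.

The support of $v$ contains a simple cycle $C_1$ of this network, which we regard as a $0,\pm1$ circulation. If $f(C_1)=0$, then $v$ is a multiple of $C_1$. Otherwise the support contains a second cycle $C_2$, and $v$ is a multiple of $f(C_2)C_1-f(C_1)C_2$. Since $|f(C_1)|,|f(C_2)|\le k$, the entries of this vector are at most $2k$ in absolute value. □

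**Proof of Theorem 1:** Let $q^0$ be an LP optimum. Every vector in a subspace is a sum of circuits whose nonzero entries agree with it in sign [10]. So $b-q^0=\sum_t\theta_tv^t$, where $\theta_t>0$ and the $v^t$ are such circuits, scaled as in the lemma.

Adding any partial sum to $q^0$ gives a point that lies coordinatewise between $q^0$ and $b$, and hence in $\mathcal P$. In particular, each $U(v^t)$ is a non-negative integer. Let $q$ be $q^0$ plus the terms with $U(v^t)=0$. Then $q$ is optimal, and
$$|b_i(a)-q_i(a)|\le\Delta\sum_{t:\,U(v^t)\ge1}\theta_t\le\Delta\big(U(b)-U(q^0)\big).$$
Now apply (2). □

## 4 Can a good free energy avoid exponential cooling?

Theorem 1 gives a polynomial bound with two labels or with degree two. We now show that the bound must be exponential in $nk$ in all other cases.

Both of our constructions use **balance edges**. Choose disjoint label sets $A_1,\dots,A_m$ at $i$ and disjoint label sets $B_1,\dots,B_m$ at $j$. Let $A_0,B_0$ contain the remaining labels. Give the edge energy 0 on $\bigcup_{l\ge0}A_l\times B_l$ and energy 1 elsewhere. We say that the edge *balances* $A_l$ with $B_l$. It has two properties:

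- For any $b\in\mathcal P$, its average energy is at least $|b_i(A_l)-b_j(B_l)|$ for each $l$.
- Any two node distributions have a coupling of average energy at most $\sum_{l\ge1}|b_i(A_l)-b_j(B_l)|$. Such a coupling is obtained by maximally coupling the class indices.

**Theorem 2: Exponential cooling at degree three:** Let $n\ge4$ and $k\ge3$. Put $L=\lfloor n/3\rfloor$ and $p=\max(1,\lfloor(k-3)/2\rfloor)$, so that $pL\ge nk/30$. There is a model with $n$ nodes, $k$ labels, degree at most three and energies in $\{0,1\}$ with the following properties. Its LP has a unique optimum, which is integral. For every convex free energy satisfying (1) and every
$$T\ge10\cdot2^{-pL},$$
the convex BP beliefs are not accurate.

**Proof:** *The model.* Take a cycle on the nodes $0,\dots,n-1$ and add the chords $(3t,3t+2)$ for $0\le t<L$. Use a ground label 0 and $P=\lfloor(k-1)/2\rfloor$ pairs of labels $\{a_\ell,a'_\ell\}$. Give any leftover label node energy 1.

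Call the pairs $1,\dots,p$ *doubling*. If $k\ge5$, there is one more pair, $P=p+1$. If $k\le4$, then $P=p=1$, and we delete the edge $(n-1,0)$. All edges are balance edges:

- For a doubling pair $\ell$, the edge $(3t+1,3t+2)$ balances the pair at $3t+1$ with $\{a_\ell\}$ at $3t+2$. The chord balances the pair at $3t$ with $\{a'_\ell\}$ at $3t+2$.
- The edge $(n-1,0)$, if present, balances pair $\ell$ at $n-1$ with pair $\ell+1$ at 0, for each $\ell<P$.
- On edges other than $(n-1,0)$, every pair not covered by the first rule is balanced with itself.

Finally, give both labels of pair 1 energy 1 at node 0. All other node energies are zero.

At an LP point of energy zero, pair 1 has no mass at node 0. The balance equations then force every pair to have no mass anywhere. So the unique LP optimum is the assignment $x^*=0$.

*A point of small energy.* Let $X=1/6$. Give pair 1 mass $X2^{-pL}$ at node 0 and follow the balance equations, splitting each pair's mass equally between its labels. The mass doubles at each triangle during each of $p$ trips through the graph, and ends at $X$. The nonzero labels of a node have total mass at most $3X=1/2$. Put the rest on label 0.

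On each edge, couple balanced classes by their product distribution, couple unbalanced nonzero labels with 0, and put the remaining mass on $(0,0)$. This defines $q\in\mathcal P$ with $U(q)=X2^{-pL}$.

*The point is diffuse.* We check the definition with $\kappa=\frac13\ln2$. At a node, take $\pi_i$ to be $q_i$ conditioned on a nonzero label. Its entropy is at least $\ln2$. On edges there are three cases.

1. A pair of mass $x$ balanced with a pair contributes $x(\pi-\delta_{ij})$ to $q_{ij}-\delta_{ij}$, where $\pi$ is uniform on a $2\times2$ block. Both conditional entropies of $\pi$ are $\ln2$.
2. A pair $\{a,a'\}$ of mass $x$ balanced with $\{a\}$ contributes $3x(\pi-\delta_{ij})$, where
$$\pi(a,a)=\pi(a',a)=\tfrac16,\qquad\pi(0,a')=\pi(0,0)=\tfrac13.$$
The conditional entropies are $\frac13\ln2$ and $\frac23\ln2$. Chords are the same with $a,a'$ exchanged.
3. On the edge $(n-1,0)$, condition $q_{ij}$ on not being $(0,0)$. The uniform $2\times2$ blocks have mass at least $X$, and the two unbalanced pairs have total mass at most $2X$. So the blocks carry at least a third of the conditioned distribution.

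Conditional entropy is concave and non-negative. Mixing the contributions on each edge therefore shows that $q$ is $\kappa$-diffuse. An edge performing the last doubling has $r_{ij}\ge X$.

*Conclusion.* If $b$ were accurate, then $b_i(0)\ge9/10$ at every node, and hence $b_{ij}(0\mid0)\ge8/9$ in every direction. The escape lemma with $\lambda=\ln(9/8)$ gives $T(\kappa-\lambda)\le2^{-pL}$. Since $\kappa-\lambda>0.11$, this contradicts the assumption on $T$. □

The theorem puts no upper bound on the counting numbers. It also rules out every temperature above the stated one, so stopping at a well-chosen intermediate temperature does not help.

## 5 How low can the temperature be forced?

Doubling gains a constant factor for each label of each node. Theorem 1 leaves room for a factor of about $\sqrt s$. We attain it using the following result, which builds on Håstad's work on threshold gates [4].

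**Theorem (Alon and Vũ [1]):** The largest absolute value of an entry of $M^{-1}$, over all invertible $g\times g$ matrices $M$ with entries in $\{0,1\}$, is $g^{(1/2+o(1))g}$.

A row of such a matrix can be imposed through a balance edge. Reserving a label at the neighbor for each row would lose a constant factor in the exponent. We avoid this by storing each number as a deviation from a common baseline. All rows can then be compared with a small shared stock of reference labels.

**Theorem 3: The sharp exponent:** Let $d<n$ and let $s=\min(d,k)$ be sufficiently large. There is a number $T_0=s^{-(1/2-o(1))nk}$, where $o(1)\to0$ uniformly as $s\to\infty$, and a model with $n$ nodes, $k$ labels, degree at most $d$ and energies in $\{0,1\}$, with the following properties. Its LP has a unique optimum, the indicator of an assignment $x^*$. For every convex free energy satisfying (1):

(a) If $T\ge T_0$, some edge has $b_{ij}(x_i^*,x_j^*)<k^{-1/3}$. In particular, the beliefs are not accurate.

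(b) If $T_0\le T\le1/(200W\ln k)$, every node has belief at most $0.03$ in its MAP label and at least $0.2$ in one particular wrong label.

**Proof:** *Parameters.* Set
$$g=\min\left(\lfloor d/2\rfloor-6,\ \lfloor k/\ln k\rfloor\right),\qquad h=\lceil2\sqrt g\,\rceil,\qquad p=\left\lfloor\frac{k-2-k/\ln k}{g+2h}\right\rfloor.$$
Then $pg=(1-o(1))k$ and $\ln g=(1-o(1))\ln s$.

Choose an extremal matrix $M$ of order $g$ in the Alon–Vũ theorem. Let $(M^{-1})_{uv}$ be an entry of largest absolute value $\chi$, and let $y$ be column $v$ of $M^{-1}$. With $e_v$ the $v$th unit vector,
$$My=e_v,\qquad|y_u|=\chi=\max_a|y_a|\ge1.$$
Put $N=np$ and $T_0=\chi^{-N}$. This $T_0$ has the stated size.

*Labels.* Each node has two special labels, $\star$ and $z$, and $p$ groups of further labels. A group contains $g$ *working* labels, indexed by the columns of $M$, and $2h$ *reference* labels. Of the reference labels, $h$ are *small*, with weight 1, and $h$ are *large*, with weight $h$. Every integer from 0 to $g$ is the weight of some set of reference labels within a group. The total reference weight at a node is
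$$R=ph(h+1)\ge4pg.$$
The remaining labels are called *slack*. There are at least $k/\ln k$ of them.

The nodes are $0,\dots,n-1$. The working labels of group $\beta\in\{1,\dots,p\}$ at node $i$ form *block* number $(\beta-1)n+i+1$. The $N$ blocks thus wind $p$ times around the nodes.

*Energies.* Join $i-\tau$ to $i$ modulo $n$, for every $i$ and every $\tau=1,\dots,g+6$. These edges are distinct, and the degree is $2(g+6)\le d$. Call $i-\tau$ the left endpoint and $i$ the right endpoint.

An edge with $\tau=7$ has energy 1 if exactly one endpoint is $\star$, or if each endpoint has a working or slack label. Otherwise its energy is 0.

Every other edge is a balance edge. It balances $\star$ with $\star$, and also the sets in the following table. We identify row $\rho$ of $M$ with its support $M_\rho$.

| $\tau$ | Left set | Right set |
|---|---|---|
| $2,3$ | each reference label, and $z$, separately | the same label |
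| $4$ | each small label, and each large label, separately | its successor in a fixed cyclic order of all $ph$ labels of that size |
| $5$ | the $h$ small labels of group 1 | one large label |
| $6$ | all reference labels together | $z$ |
| $8,\dots,g+6$, one value for each row $\rho\ne v$ | for each group, reference labels of that group with total weight $\lvert M_\rho\rvert$ | the working labels $M_\rho$ of that group |
| $1$ | for each group, reference labels of that group with total weight $\lvert M_v\rvert-1$, together with label $u$ of the block preceding the right-hand block | the working labels $M_v$ of that group |

Block 1 has no predecessor. For that block, the left set in the last line consists only of reference labels, of total weight $|M_v|$. On each edge the listed sets are disjoint, as a balance edge requires.

Finally, give label $u$ of block $N$ node energy 1. All other node energies are zero.

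*The LP optimum is unique.* The assignment $x^*=(\star,\dots,\star)$ has energy zero. Consider any LP point of energy zero. The edges with $\tau=2,3$ connect all nodes. Together with $\tau=4,5,6$, they force a common number $\mu$ such that, at every node, small labels have mass $\mu$, large labels have mass $h\mu$, and $z$ has mass $R\mu$.

Let $m^\ell\in\mathbb R^g$ list the masses in block $\ell$. The last two lines of the table say that
$$M(m^\ell-\mu\mathbf1)=(m_u^{\ell-1}-\mu)\,e_v,\qquad\ell=1,\dots,N,\tag{5}$$
with the convention $m^0_u=\mu$. Since $M$ is invertible, induction gives $m^\ell=\mu\mathbf1$ for every $\ell$. The node energy forces $m^N_u=0$, so $\mu=0$.

Only $\star$ and the slack labels can now have mass. On an edge with $\tau=7$, a slack label has energy 1 with either kind. Hence all mass is on $\star$.

*A point of small energy.* Take $\mu=1/(4R)$, and give the reference labels and $z$ the masses just described. Give $\star$ no mass. Define
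$$\xi_\ell=-\mu\,y_u^{\ell-N}\quad(0\le\ell\le N),\qquad m^\ell=\mu\mathbf1+\xi_{\ell-1}y\quad(1\le\ell\le N).$$
Since $|\xi_{\ell-1}y_a|\le|\xi_\ell|\le\mu$, all working masses lie in $[0,2\mu]$. At each node the reference labels have total mass $1/4$, the label $z$ has mass $1/4$, and the working labels have total mass at most $2pg\mu\le1/8$. Spread the remainder, which is at least $3/8$, uniformly over the slack labels.

For $\ell\ge1$ we have $m_u^\ell-\mu=\xi_\ell$. So $m^N_u=0$, and (5) holds for every $\ell\ge2$. For $\ell=1$ only row $v$ fails, and it fails by $|\xi_0|=\mu\chi^{-N}$. Working and slack labels together have mass exactly $1/2$ at every node, so the edges with $\tau=7$ have couplings of energy zero. We therefore obtain $q\in\mathcal P$ with
$$U(q)\le\mu\chi^{-N}<T_0.$$

The energies do not distinguish between slack labels. We may thus choose the couplings so that, whenever an endpoint is slack, its particular slack label is uniform and independent of everything else. Then all node entropies and conditional entropies of $q$ are at least
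$$\kappa=\tfrac38\ln(k/\ln k).$$
So $q$ is $\kappa$-diffuse around $x^*$, with $\pi_\alpha=q_\alpha$ and $r_\alpha=1$.

*Part (a).* Suppose that $b_{ij}(\star,\star)\ge k^{-1/3}$ on every edge. Then the escape lemma applies with $\lambda=\frac13\ln k$. For large $k$ we have $\kappa-\lambda\ge1$, so $T\le U(q)<T_0$. This proves the first assertion. Accurate beliefs would have $b_{ij}(\star,\star)\ge4/5$ on every edge, which gives the second.

*Part (b).* By (2), $\varepsilon=U(b)$ is at most $0.01$. Along a simple path of edges that balance a label with itself, the belief in that label changes by at most $\varepsilon$. An endpoint of the edge found in (a) has belief at most $k^{-1/3}+\varepsilon$ in $\star$. Hence, for large $k$, every node has
$$b_i(\star)\le k^{-1/3}+2\varepsilon\le0.03.$$

Fix any node and let $Z$ be its belief in $z$. Every node has belief at most $Z+\varepsilon$ in $z$. By the edges with $\tau=6$, every node has total belief at most $Z+2\varepsilon$ in the reference labels. On an edge with $\tau=7$, a configuration of energy zero is either $(\star,\star)$ or has an endpoint that is $z$ or a reference label. Therefore
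$$1-\varepsilon\le0.03+2(2Z+3\varepsilon),$$
which gives $Z\ge0.225$. □

### 5.1 The worst-case temperature

Fix a constant $C$ and any rule for choosing convex counting numbers that satisfy (1) and $W\le(nk)^C$. The rule may depend on the model and on $T$. Let $T^*(n,d,k)$ be the supremum of the temperatures below which convex BP beliefs are accurate on every pairwise model with integer energies and these parameters.

**Corollary: The worst-case temperature:** If $k=2$ or $d\le2$, then $1/T^*$ is bounded by a polynomial in $nk$. If $s\ge3$ and $nk$ exceeds an absolute constant, then $\ln(1/T^*)=\Theta(nk\ln s)$. As $s\to\infty$,
$$\ln(1/T^*)=\left(\tfrac12+o(1)\right)nk\ln s.$$

**Proof:** Theorem 1 gives $1/T^*\le20\Delta(nk)^C\ln k$. The lower bounds follow from Theorem 3 for large $s$, and from Theorem 2 for the remaining bounded range of $s\ge3$. □

The same arguments measure how fractional the local polytope can be.

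**Corollary: Vertices of the local polytope:** Over graphs with $n$ nodes and degree at most $d$, with $k$ labels, the largest least common denominator of a vertex of $\mathcal P$ is $s^{(1/2+o(1))nk}$ as $s\to\infty$.

**Proof:** At a vertex, every edge table is supported on a forest, since otherwise we could perturb it in both directions around a cycle. The node entries are then the unique solution of the system in Section 3, with the normalization sums set to one. Cramer's rule gives a common denominator of at most $(2s)^{nk/2}$, and this also clears the edge entries.

For the lower bound, minimize the energy of Theorem 3 over the face on which $\star$ has no mass. The minimum is attained at a vertex, is positive, and is below $T_0$. Since the energies are integers, the denominator of that vertex exceeds $1/T_0$. □

In particular, the vertex gap on which the bounds of [5, 12] depend can be smaller than $T_0$, even when the LP is tight and all energies are 0 or 1.

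## 6 An illustrative example

The model of Theorem 2 need not be large. Take $n=4$, so that the graph is a square with one diagonal, and take $k=121$. Then $L=1$ and $p=59$. At $T=1/25$ the exact Gibbs distribution gives the MAP probability at least $1-121^4e^{-25}>0.99$. The LP also returns the MAP. Yet every convex BP algorithm satisfying (1) has inaccurate beliefs at all temperatures
$$T\ge10\cdot2^{-59}\approx1.7\times10^{-17}.$$

With three labels, 51 nodes give $pL=17$. This is enough to defeat $T=10^{-4}$, the temperature that sufficed for the small example in Section 4 of [13].

## 7 Discussion

Convex sum-product BP solves the LP relaxation in the limit of zero temperature. We have determined how far away that limit can be for pairwise models with integer energies. When $d\ge k$ and $k$ is large, the worst-case inverse temperature is the number of assignments, $k^n$, raised to a power of about $k/2$. Whenever $d,k\ge3$, a schedule that starts at $T=1$ and repeatedly halves the temperature needs $\Theta(nk\log s)$ stages in the worst case.

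From a theoretical perspective, convexity both guarantees the limit and delays it. Convexity makes every fixed-point a global minimum. It also forces the decomposition (3), under which a diffuse pseudomarginal earns entropy whether or not any low-energy assignment resembles it. The freedom in the counting numbers, which can improve approximate marginals [7], cannot remove this reward.

From a practical perspective, a nearly optimal energy is not evidence that the beliefs are near the LP solution. In Theorem 3(b) the average energy can be exponentially close to optimal while every node prefers a wrong label. Our examples are deliberately constructed, and we make no claim about typical instances, or about methods that combine BP with pruning or an exact LP solver. The leading constant for fixed $d$ or fixed $k$ remains open.
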